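# Limits of Lipschitz Averaging and Interpolation Under Levenshtein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz verification of text models measures hidden sequences in the ERP distance, a real-valued extension of the Levenshtein distance. Extending this approach raises two questions: whether sequences can be averaged, as in residual blocks and ensembles, and whether Lipschitz layers can fit Lipschitz data. We prove that for long sequences, in the worst case, both operations lose the largest possible factor.

Any rule that merges $N$ sentences of length at most $n$, and returns their common value when they agree, has Lipschitz constant at least $1-O(\sqrt{N^3/n})$ in one of its inputs. Averaging in a normed space achieves $1/N$, while simply copying the first input achieves $1$. If the rule is symmetric, its constant is $\Omega(n^{1/3})$ already for two inputs. We also show that the worst-case Lipschitz constant needed to interpolate $N$ samples of 1-Lipschitz sequence-to-sequence data, over all lengths, is exactly $N-1$. For real-valued targets it is $1$.

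The lower bounds hold over a binary alphabet, for every $\ell_p$ norm, and for arbitrary maps with outputs of any length. They concern sequence-valued maps, and do not bound the verified accuracy of a classifier.

## 1 Introduction

A bound on the Lipschitz constant of a network gives a robustness certificate at the cost of one evaluation (Tsuzuku et al., 2018). In vision, such bounds are assembled from parts. Constants multiply under composition, and a convex combination of 1-Lipschitz branches is 1-Lipschitz (Cisse et al., 2017).

Abad Rocamora et al. (2025) brought this approach to text with LipsLev. They equip every hidden layer with the ERP distance of Chen and Ng (2004), which allows insertions and deletions, and compose the constants of the layers. Their models are stacks of convolutions, and they expect the framework to reach more complex architectures. They also find that accuracy falls with depth, and ask how to avoid gradient attenuation under the ERP constraint.

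The natural next step is to allow parallel branches, such as skip connections. This requires an average of sequences. The position-wise average ignores alignment, so one would like to align the branches first and then combine them. A more basic question is whether ERP is a suitable output space at all: if input-output examples satisfy a Lipschitz condition, does some Lipschitz layer fit them?

In this work, we determine the best possible constants for both tasks in the limit of long sentences. Our lower bounds make no assumption on the architecture or running time.

- **Averaging.** When $n\gg N^3$, every rule that merges $N$ sentences and preserves agreement is almost fully sensitive to one input. A two-branch rule with the sensitivities $(1/2,1/2)$ of the usual average must change some unanimous input by $\Omega(n)$. See Theorem 4.2 and Corollary 4.4.
- **Interpolation.** Any $N$ samples of 1-Lipschitz data can be fitted with constant $N-1$. Some data sets with targets of length $O(N^3/\varepsilon^2)$ require more than $(1-\varepsilon)N-1$. See Theorem 4.5.
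- **Determinism.** The same data sets are fitted exactly by a randomized model that is 7-Lipschitz in Wasserstein distance. Requiring a deterministic sequence output can therefore cost a factor $\Omega(n^{1/3})$.

All the lower bounds come from one short cycle of sentences. It can be contracted, but only by sweeping through the whole length of the sentence (Theorem 4.7).

**Notation:** We fix $p\in[1,\infty]$ and write $\|\cdot\|$ for the $\ell_p$ norm. The alphabet $\Gamma$ is finite and contains two letters $a,b$. The set of sentences is $\mathcal S$, and $\mathcal S_n$ is the set of those of length at most $n$. We write $x_+=\max\{x,0\}$ and $\mathrm i=\sqrt{-1}$. The constants $K,K_0,K_1$, and those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

**Table 1: Best worst-case Lipschitz constants, by output space.** Averages must return the common value of equal inputs. Limits are for fixed $N$ and $n\to\infty$.

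| Output space | Average of $N$ inputs, most sensitive input | Symmetric average of two inputs | Interpolation of $N$ samples |
|---|---|---|---|
| Real numbers | $1/N$ | $1/2$ | $1$ (McShane, 1934) |
| Normed spaces, e.g., sequences without insertions or deletions | $1/N$ | $1/2$ | $O(\log N/\log\log N)$ (Lee and Naor, 2005) |
| ERP (this work) | $\to1$ | between $\Omega(n^{1/3})$ and $O(n^{1/2})$ | $\to N-1$ |

## 2 Related Work

**Verification under edit distance:** Huang et al. (2023, 2024) obtain probabilistic certificates by random deletion. LipsLev aims at deterministic ones, and it is the edit-distance construction presented in the recent surveys of Luo et al. (2026) and Brau et al. (2026). Center smoothing (Kumar and Goldstein, 2021) handles outputs in any metric space. It bounds the output change within a given input radius, and does not provide a Lipschitz constant. Anil et al. (2019) and Zhang et al. (2022) prove limitations of particular Lipschitz architectures. Our limitations come from the output metric itself.

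**Averaging sequences:** Alignment-based averages include median strings (de la Higuera and Casacuberta, 2000), ROVER voting (Fiscus, 1997) and time-warping barycenters (Petitjean et al., 2011). We know of no earlier lower bound on the stability of all such rules. Our argument builds on the classical degree obstruction to continuous symmetric means on a circle (Aumann, 1944; Eckmann, 1954), and on its use in social choice (Chichilnisky, 1980, 1982). That obstruction does not apply directly, because ERP space is contractible. The new step is to construct a degree that is valid on any sufficiently small family of short cycles.

**Lipschitz extension:** For Banach targets, the worst-case cost of extension from $N$ points is $O(\log N/\log\log N)$ (Lee and Naor, 2005) and $\Omega(\sqrt{\log N})$ (Naor and Rabani, 2017). Basso (2018) treats arbitrary targets in terms of the number of added points. Closest to our interpolation argument is the Sperner-type obstruction to retracting a grid onto a cycle (Haney et al., 2019). There the output must lie on the cycle, whereas ours may be any real sequence. Non-embeddability results for edit distance (Khot and Naor, 2006; OpenAI, 2026) concern a different property. Indeed, $\ell_\infty$ contains every finite metric space, yet permits averaging and extension without loss.

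## 3 Preliminaries

The Levenshtein distance $d_{\rm Lev}(P,P')$ is the least number of insertions, deletions and substitutions that turn $P$ into $P'$.

Let $\mathcal X$ be the set of finite sequences of vectors in $\mathbb R^D$, where $D\ge|\Gamma|$. We identify sequences that differ only by zero entries. A *padding* of $Y\in\mathcal X$ is a representative of $Y$, with zero entries in any positions. Sentences belong to $\mathcal X$ through their one-hot encoding, with $a$ the first basis vector.

**Definition 3.1 (ERP distance).** An *alignment* of $Y,Y'\in\mathcal X$ is a pair of paddings $A,A'$ of equal length. The ERP distance is
$$d(Y,Y')=\min_{(A,A')}\ \sum_t\|A_t-A'_t\|.$$

This form of the definition appears in Appendix B of Abad Rocamora et al. (2025), together with the triangle inequality. Inserting or deleting a letter costs exactly $1$. On sentences, $d_{\rm Lev}\le d\le2d_{\rm Lev}$, and $d=d_{\rm Lev}$ when $p=\infty$. Our lower bounds therefore include maps from sentences to sentences under the Levenshtein distance.

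Linear interpolation along an optimal alignment joins $Y$ to $Y'$ by a path of length $d(Y,Y')$.

### 3.1 Averaging in layerwise verification

In a normed space, for nonnegative weights $c_i$ summing to one, the map $F(Y_1,\dots,Y_N)=\sum_ic_iY_i$ satisfies
$$F(Y,\dots,Y)=Y,\qquad d\big(F(Y_1,\dots,Y_N),F(Y'_1,\dots,Y'_N)\big)\le\sum_ic_i\,d(Y_i,Y'_i).\tag{1}$$
This lets one certify a merge of branches from the constants of the branches alone.

In ERP, the position-wise sum does not satisfy this inequality, because different summands can need different alignments. The issue already arises in the convolution lemma of Abad Rocamora et al. (2025, Appendix B), whose last step optimizes the alignment separately for each kernel position. The scalar sequences $(1,-1)$ and $(1,0,-1)$ are at distance zero. Their convolutions with $(1,1)$ are $(1,0,-1)$ and $(1,1,-1,-1)$, which are not. We do not use that lemma. Our question is whether any operation, however it chooses alignments, satisfies even a weak form of (1).

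## 4 Main Results

Section 4.1 treats averaging and Section 4.2 treats interpolation. Section 4.3 presents the cycle behind both lower bounds. All proofs are in Appendix A.

### 4.1 Averaging sequences

We relax (1) in three ways. The weights need not sum to one, both conditions may have an additive error, and the rule need only accept sentences as inputs.

**Definition 4.1 (Merge).** A map $F:\mathcal S_n^N\to\mathcal X$ is a *merge* with *influences* $c_1,\dots,c_N\ge0$ and *error* $\eta\ge0$ if, for all inputs,
$$d\big(F(S,\dots,S),S\big)\le\eta,\tag{M1}$$
$$d\big(F(S_1,\dots,S_N),F(S'_1,\dots,S'_N)\big)\le\sum_ic_i\,d(S_i,S'_i)+\eta.\tag{M2}$$
It is *exact* if $\eta=0$, and *symmetric* if permuting its inputs does not change its output.

**Theorem 4.2 (Lower bounds for merges).** Let $F$ be a merge, and let $C=\max\{1,\sum_ic_i\}$.

(a) If $\max_ic_i\le1-\varepsilon$ for some $0<\varepsilon\le1/2$, then
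$$n\le K\,\frac{C^2}{\varepsilon^2}\Big(C+\frac\eta\varepsilon\Big).$$

(b) If $N\ge2$ and $F$ is symmetric, then $n\le KC^2(C+\eta)$.

Suppose, in addition, that $F$ accepts all real sequences with at most $n$ entries of norm at most $1$, and satisfies (M1) and (M2) on them with $\eta=0$. Then the bounds improve to $n\le KC^2/\varepsilon^2$ and $n\le KC^2$, respectively.

In the other direction, a polynomial trade-off between influence and error is achievable.

**Proposition 4.3 (A symmetric merge).** For every $\lambda>0$, there is a symmetric merge with influences $(\lambda+1)/N$ and error $n/(2\lambda)$ that satisfies $F(S,\dots,S)=S$.

**Corollary 4.4 (Ensembles, residual blocks and means).**

(a) Every exact merge has $\max_ic_i\ge1-2\sqrt{KN^3/n}$. Copying the first input attains $\max_ic_i=1$.

(b) Let $0<t\le1/2$. If $F:\mathcal S_n^2\to\mathcal X$ satisfies (M2) with $(c_1,c_2)=(1-t,t)$ and no additive term, then some $S\in\mathcal S_n$ has
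$$d(F(S,S),S)\ge t^3n/K-1.$$

(c) The least value of $\max\{c_1,c_2\}$ over exact symmetric merges of two inputs is $\Omega(n^{1/3})$ and $O(n^{1/2})$.

Part (b) applies to a residual block $S\mapsto F(S,g(S))$ that is certified from the constant of $g$ by the usual convex-combination rule. Even when $g$ is the identity, the block changes some input by an amount linear in $n$. For fixed $t$ this order is attained by $F(S,S')=(1-t)S$, which discards the branch and attenuates the signal. This excludes one natural remedy for the attenuation problem of Abad Rocamora et al. (2025), though it does not settle that problem in general.

### 4.2 Interpolating Lipschitz data

A data set $\{(P_j,Y_j)\}\subset\mathcal S\times\mathcal X$ is *1-Lipschitz* if $d(Y_j,Y_k)\le d_{\rm Lev}(P_j,P_k)$ for all $j,k$. A map $f:\mathcal S\to\mathcal X$ is *$G$-Lipschitz* if $d(f(P),f(P'))\le G\,d_{\rm Lev}(P,P')$ for all $P,P'$.

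For finitely supported distributions on $\mathcal X$, the Wasserstein distance $d_{\rm W}$ is the least expected ERP distance under a coupling.

**Theorem 4.5 (Optimal interpolation constant).** Let $N\ge3$.

(a) Every 1-Lipschitz data set of $N$ samples is fitted exactly by an $(N-1)$-Lipschitz map.

(b) Let $0<\varepsilon<1$ and $n\ge KN^3/\varepsilon^2$. There is a 1-Lipschitz data set of $N$ samples, with binary inputs of length $O(N^2)$ and binary targets of length at most $n$, with the following property. If $f$ is $G$-Lipschitz and $d(f(P_j),Y_j)\le\eta$ for every $j$, then
$$G>(1-\varepsilon)N-1-\eta/2.$$

(c) For the data set in (b), there are distributions $\mu_P$ on the targets such that $\mu_{P_j}$ is concentrated at $Y_j$ and
$$d_{\rm W}(\mu_P,\mu_{P'})\le7\,d_{\rm Lev}(P,P')\qquad\text{for all }P,P'\in\mathcal S.$$

Part (a) is a standard spanning-tree argument that works for every geodesic target space. Part (b) thus shows that ERP is as bad for interpolation as a geodesic space can be.

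For real outputs, the expectation of a model as in (c) would be a deterministic 7-Lipschitz interpolant. For sequence outputs, taking $\varepsilon=1/2$ and $N=\Theta(n^{1/3})$ shows that every deterministic interpolant has constant $\Omega(n^{1/3})$.

### 4.3 A short cycle that is expensive to fill

A *polygon* is a list $\gamma=(Y_0,\dots,Y_m)$ in $\mathcal X$ with $Y_m=Y_0$. Its *perimeter* is $\sum_jd(Y_j,Y_{j+1})$. For an antisymmetric function $\phi$ on pairs, we write $\phi(\gamma)=\sum_j\phi(Y_j,Y_{j+1})$.

**Definition 4.6 (Conveyor).** Let $\ell\ge2$ be even and $n\ge2\ell$. Let $B_0B_1\cdots$ be the periodic repetition of $a^{\ell/2}b^{\ell/2}$. For $0\le s\le\ell$, set
$$X_s=B_s\cdots B_{n-1},\qquad X_{\ell+s}=B_\ell\cdots B_{n-1+s}.$$
The *conveyor* is the polygon $X=(X_0,\dots,X_{2\ell})$.

The conveyor deletes one period from the front, letter by letter, and then appends one period at the back. It returns to its starting point, and its perimeter is $2\ell$ regardless of $n$.

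**Theorem 4.7 (A degree for the conveyor).** Let $0<\varepsilon<1$, $M\ge1$ and $n\ge K_0M\ell/\varepsilon^2$. Let $\gamma_1,\dots,\gamma_M$ be polygons of perimeter at most $2(1-\varepsilon)\ell$. Let $V\subset\mathcal X$ be a finite set containing their vertices and those of $X$.

Then there is an antisymmetric $\phi:V\times V\to\mathbb R$ that takes an integer value on every polygon in $V$ and satisfies
$$\phi(\gamma_1)=\dots=\phi(\gamma_M)=0,\qquad\phi(X)=1.$$

The idea is to observe the phase of the periodic pattern at a fixed position. Along the conveyor, this phase makes one full turn at every position away from the ends. A shorter polygon cannot transport a whole period past a position. It can therefore produce a turn only near its own edits, and a long sentence has a position where none of the $M$ polygons does so.

## 5 Conclusion

We determined the optimal constants for exact averaging and interpolation in ERP space, in the limit of long sequences. In the worst case, no average is less sensitive than copying one input, and no interpolation method improves on a spanning tree. These bounds limit extensions of layerwise Levenshtein verification that describe a branch only by its ERP constant.

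**Future directions and challenges:**

i) **Dependence on the length:** Our constants are sharp for fixed $N$ as $n\to\infty$. We have not determined the optimal dependence on $n$. For a symmetric mean of two sentences, the gap between $n^{1/3}$ and $n^{1/2}$ remains open.

ii) **Certificates that carry an alignment:** Branches whose changes are controlled under the same alignment can be averaged position by position. Our results do not exclude analyses that keep this information, or merges performed after pooling.

iii) **Natural text:** The hard sentences are periodic, and our absolute constants are large. Stable averaging may be possible on sentences without long repetitions.

## A Proofs

We first construct the local phase and prove Theorem 4.7. The results on averaging and interpolation follow in Sections A.2 and A.3.

### A.1 The local phase

Fix $\ell$ and $\varepsilon$, and put
$$\omega=\frac{2\pi}\ell,\qquad R=\ell\Big\lceil\frac{50}\varepsilon\Big\rceil,\qquad\chi(u)=\frac1R\Big(1-\frac{|u|}R\Big)_+,\qquad\kappa(u)=\chi(u)e^{\mathrm i\omega u}.$$
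Then $50\ell/\varepsilon\le R\le51\ell/\varepsilon$. The kernel $\kappa$ vanishes outside $(-R,R)$, is bounded by $1/R$, and is $2\omega/R$-Lipschitz.

**Definition S1 (Probe).** For a padded sequence $A$, let $\tau_t=\sum_{s<t}\|A_s\|$. Let $\alpha_t$ be the first coordinate of $A_t$, clipped to $[0,1]$. The *probe* at $x\in\mathbb R$ is
$$z_A(x)=\sum_t\alpha_t\,\kappa(x-\tau_t)\in\mathbb C.$$

Zero entries do not affect the probe, so it depends only on the element of $\mathcal X$ that $A$ represents.

**Lemma S2 (Regularity).** For every $A$, every interval $J$ of length $|J|$, and all $x,h\in\mathbb R$:

(a) $\sum_{t:\tau_t\in J}\alpha_t\le|J|+1$.

(b) $|z_A(x+h)-e^{\mathrm i\omega h}z_A(x)|\le3|h|/R$.

(c) $z_A$ is $4\omega$-Lipschitz.

*Proof.* The indices in (a) are consecutive. The last has $\alpha_t\le1$, and the others have $\alpha_t\le\|A_t\|=\tau_{t+1}-\tau_t$. Summing proves (a).

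Next, consider
$$e^{-\mathrm i\omega x}z_A(x)=\sum_t\alpha_te^{-\mathrm i\omega\tau_t}\chi(x-\tau_t).$$
This function is continuous and piecewise linear. By (a), its derivative has modulus at most $(2R+1)/R^2\le3/R$, which proves (b).

Part (a) also gives $|z_A|\le3$. Hence $z_A$ has Lipschitz constant at most $3\omega+3/R\le4\omega$. ∎

Fix one optimal alignment for each unordered pair in $V$, using the trivial alignment for equal points. For the edges of the conveyor, choose the alignment that deletes the first letter or appends the last. These choices do not conflict:

- Edges of the same kind involve different pairs of lengths.
- Both ends of an appending edge begin with $a^{\ell/2}b^{\ell/2}$, while at most one end of a deleting edge does.

If $(A,A')$ is the chosen alignment of $(Y,Y')$, the *trace* of this edge at $x$ is the plane curve
$$\sigma\mapsto z_{(1-\sigma)A+\sigma A'}(x),\qquad0\le\sigma\le1.$$
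It is Lipschitz, so its image has area zero. The trace of a polygon is the closed curve formed by the traces of its edges. We consider winding numbers around points of the annulus
$$\mathcal A=\{\zeta\in\mathbb C:1/8\le|\zeta|\le1/4\}.$$

**Lemma S3 (The conveyor winds once).** If $R\le x\le n-\ell-R$, the trace of $X$ at $x$ has winding number $1$ around every $\zeta\in\mathcal A$.

*Proof.* Consider time $\sigma$ on the edge from $X_s$ to $X_{s+1}$, where $s<\ell$. The first entry has $\tau=0$ and contributes nothing. For $s<j<n$, the letter $B_j$ has $\tau=j-s-\sigma$.

Extend $B$ periodically to $\mathbb Z$ and put $y=x+s+\sigma$. The range of $x$ gives $\kappa(y-j)=0$ for $j\le s$ and for $j\ge n$. Thus the probe equals
$$\sum_{j\in\mathbb Z:\,B_j=a}\kappa(y-j)=e^{\mathrm i\omega y}\sum_{j=0}^{\ell/2-1}e^{-\mathrm i\omega j}\sum_{k\in\mathbb Z}\chi(y-j-k\ell).$$
The function $R^2\chi$ is the convolution of two indicators of intervals of length $R$. Since $\ell$ divides $R$, the innermost sum is $1/\ell$. The probe is therefore $\beta e^{\mathrm i\omega y}$ for a constant $\beta$ with
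$$|\beta|=\frac1{\ell\sin(\pi/\ell)}\ge\frac1\pi>\frac14.$$

During the deletions, $y$ increases by $\ell$, so the probe makes one counterclockwise turn. Every appended entry has $\tau\ge n-\ell\ge x+R$, so the probe is constant during the remaining steps. ∎

**Lemma S4 (Shorter polygons rarely wind).** Let $\gamma$ be a polygon in $V$ of perimeter $L\le2(1-\varepsilon)\ell$. There is a step function $\delta\ge0$ with $\int_{\mathbb R}\delta\le160\pi R$ and the following property. For every $x$, the trace of $\gamma$ at $x$ has winding number zero around all $\zeta\in\mathcal A$ outside a set of area at most $K_1\delta(x)/\varepsilon$.

*Proof.* **Step 1: a common alignment.** Write $\gamma=(Y_0,\dots,Y_m)$. Two paddings of one sequence can be made equal by inserting more zeros. We use this to join consecutive alignments, inserting whole zero columns as needed.

The result is a table with rows $A^0,\dots,A^m$. Each pair $(A^j,A^{j+1})$ is the chosen alignment, with some additional columns that are zero in both rows. The rows $A^0$ and $A^m$ both pad $Y_0$, possibly in different ways.

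Interpolate linearly between rows to define $A^\sigma$ for $\sigma\in[0,m]$, with associated quantities $\alpha^\sigma_t$ and $\tau^\sigma_t$. The trace is $\sigma\mapsto z_{A^\sigma}(x)$. Let $L_t=\sum_j\|A^{j+1}_t-A^j_t\|$. Then $\sum_tL_t=L$, and
$$|\alpha^\sigma_t-\alpha^0_t|\le L_t,\qquad\big|\|A^\sigma_t\|-\|A^0_t\|\big|\le L_t.$$

**Step 2: distant edits only shift the probe.** Write $z=z_{A^0}$. For a fixed $x$, define
$$I_-=\{t:\tau^0_t\le x-2R\},\qquad I=\{t:|\tau^0_t-x|<2R\},$$
$$\lambda(x)=\sum_{t\in I}L_t,\qquad o(\sigma)=\sum_{t\in I_-}\big(\|A^\sigma_t\|-\|A^0_t\|\big).$$
The function $o$ is continuous, $o(0)=0$, and $|o(\sigma)|\le L\le R$.

The set $I_-$ is an initial segment of columns, followed immediately by $I$. Hence, for $t\in I$,
$$|\tau^\sigma_t-\tau^0_t-o(\sigma)|\le\lambda(x).$$
Every $\tau_t$ moves by at most $L\le R$. Thus columns outside $I$ contribute to neither $z_{A^\sigma}(x)$ nor $z(x-o(\sigma))$. It follows that
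$$\begin{aligned}
|z_{A^\sigma}(x)-z(x-o(\sigma))|&\le\frac1R\sum_{t\in I}|\alpha^\sigma_t-\alpha^0_t|+\frac{2\omega}R\lambda(x)\sum_{t\in I}\alpha^0_t\\
\text{[Lemma S2(a)]}\quad&\le\frac{\lambda(x)}R+\frac{2\omega(4R+1)}R\lambda(x)\\
&\le10\,\omega\lambda(x)=:\delta(x).
\end{aligned}\tag{2}$$
Each column belongs to $I$ for an interval of $x$ of length $4R$. Since $\omega L\le4\pi$, we obtain $\int\delta=40\omega RL\le160\pi R$ and $\delta(x)\le40\pi$.

**Step 3: the net shift is less than a period.** The rows $A^0$ and $A^m$ have the same total norm. The change on $I_-$ is therefore the negative of the change on its complement. The absolute values of these changes sum to at most $L$, so
$$h:=|o(m)|\le L/2\le(1-\varepsilon)\ell.$$
We use $\sin\pi u\ge\pi u(1-u)$ on $[0,1]$, which follows from symmetry and $\sin y\ge y-y^3/6$. It gives
$$|1-e^{\mathrm i\omega h}|=2\sin(\pi h/\ell)\ge\varepsilon\omega h.$$
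Since $z_{A^m}=z$, inequality (2) gives $|z(x)-z(x-o(m))|\le\delta(x)$. Together with Lemma S2(b), this yields
$$\varepsilon\omega h\,|z(x)|\le\delta(x)+3h/R.\tag{3}$$

**Step 4: the winding number.** Let $\Lambda=z([x-2\ell,x+2\ell])$. By Lemma S2(c), this curve has length at most $32\pi$. If $\delta(x)>0$, its closed $\delta(x)$-neighborhood is covered by $32\pi/\delta(x)+1$ discs of radius $2\delta(x)$. The neighborhood thus has area $O(\delta(x))$, and this also holds when $\delta(x)=0$.

Take $\zeta\in\mathcal A$ outside this neighborhood. By (2), the straight-line homotopy from the trace to $\sigma\mapsto z(x-o(\sigma))$ avoids $\zeta$. It fixes the initial point and moves the final point along the chord from $z(x)$ to $z(x-o(m))$.

Let $\Lambda_0$ be the arc described by $z$ on the segment from $x$ to $x-o(m)$. The path $\sigma\mapsto z(x-o(\sigma))$ is homotopic to $\Lambda_0$ within $\Lambda$, with endpoints fixed. So the trace has the same winding number around $\zeta$ as $\Lambda_0$ closed by its chord. This number is zero if $\zeta$ lies outside a disc containing $\Lambda_0$. There are two cases.

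- If $|z(x)|\le1/16$, Lemma S2(b) places $\Lambda_0$ in the disc about $0$ of radius $1/16+3\ell/R<1/8$. This disc misses $\mathcal A$.
- If $|z(x)|>1/16$, then (3) and $3/R\le\varepsilon\omega/32$ give $h\le32\delta(x)/(\varepsilon\omega)$. By Lemma S2(c), $\Lambda_0$ lies in a disc of radius $r=128\delta(x)/\varepsilon$. Its intersection with $\mathcal A$ has area at most $\pi\min\{1,r^2\}\le\pi r$.

In both cases, the excluded points have total area $O(\delta(x)/\varepsilon)$. ∎

**Proof of Theorem 4.7.** Let $\delta_j$ be the function given by Lemma S4 for $\gamma_j$. For large $K_0$, the interval $[R,n-\ell-R]$ has length at least $n/2$. It therefore contains an $x$ with
$$\sum_j\delta_j(x)\le320\pi MR/n.$$
At this $x$, the exceptional sets have total area
$$O\Big(\frac{MR}{\varepsilon n}\Big)=O\Big(\frac{M\ell}{\varepsilon^2n}\Big)=O(1/K_0).$$
For large $K_0$, this is less than the area of $\mathcal A$. Choose $\zeta\in\mathcal A$ outside these sets and outside the finitely many edge traces.

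Define $\phi(Y,Y')$ as the change of argument around $\zeta$ along the trace of $(Y,Y')$, divided by $2\pi$. This function is antisymmetric. Its value on a polygon is a winding number, hence an integer. Lemmas S3 and S4 give the required values. ∎

### A.2 Averaging

**Lemma S5 (Moving the inputs one at a time).** Let $F$ be a merge whose influences are at most an integer $c\ge1$. Let $h\ge1$ be an integer, and put
$$H=Nh,\qquad Q=8c,\qquad\ell=4cH.$$
Suppose that $8\eta\le\ell$ and $n\ge2\ell$. Let $\rho_i$ be the polygon with vertices
$$F(X_0,\dots,X_0,X_{rH},X_0,\dots,X_0),\qquad r=0,\dots,Q,$$
where the $i$-th input varies. There are at most $128c^2N^2$ polygons $\gamma_j$, each of perimeter at most $3\ell/2$, such that every antisymmetric $\phi$ satisfies
$$\phi(X)=\sum_{i=1}^N\phi(\rho_i)+\sum_j\phi(\gamma_j).\tag{4}$$

*Proof.* Note that $QNh=QH=2\ell$. For integers $0\le u,v\le QN$, set
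$$Z(u,v)=F(X_{s_1},\dots,X_{s_N}),\qquad s_i=\min\big\{uh,\ (vH-2\ell(i-1))_+\big\}.$$
A step in $u$ changes each $s_i$ by at most $h$. A step in $v$ changes at most one $s_i$, by at most $H$. By (M2), neighboring grid points are at distance at most $cH+\eta=\ell/4+\eta$. Each of the $(QN)^2$ cells thus has perimeter at most $\ell+4\eta\le3\ell/2$.

The boundary of the grid is as follows.

- The sides $u=0$ and $v=0$ are constant.
- The side $u=QN$ traverses $\rho_1,\dots,\rho_N$ in order, because $X_{2\ell}=X_0$.
- The side $v=QN$ is the polygon $\Delta$ with vertices $F(X_{uh},\dots,X_{uh})$.

With the cells oriented consistently, interior edges cancel, and the cell values sum to $\phi(\Delta)-\sum_i\phi(\rho_i)$.

For each $0\le u<QN$, add the polygon
$$X_{uh},\ X_{uh+1},\ \dots,\ X_{(u+1)h},\ Z(u+1,QN),\ Z(u,QN),\ X_{uh}.$$
By (M1), its perimeter is at most $h+2\eta+(\ell/4+\eta)\le\ell$. The values of these polygons sum to $\phi(X)-\phi(\Delta)$. This proves (4), with $(QN)^2+QN\le128c^2N^2$ polygons. ∎

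**Proof of Theorem 4.2.** (a) Feeding the same sentence to two inputs gives a merge with one input fewer, in which their influences are added. Do this while two influences have sum at most $1/2$. All influences remain at most $1-\varepsilon$. At the end, at most one is at most $1/4$. We may therefore assume $N\le4C+1\le5C$.

Take $c=1$ and $h=\max\{1,\lceil2\eta/(\varepsilon N)\rceil\}$. Then
$$8\eta/\varepsilon\le\ell\le20C+8\eta/\varepsilon.$$
Suppose that $n\ge4K_0M\ell/\varepsilon^2$, where $M=129N^2$, and apply Lemma S5. Each $\rho_i$ has eight edges, so its perimeter is at most
$$2(1-\varepsilon)\ell+8\eta\le2(1-\varepsilon/2)\ell.$$
Since $\varepsilon\le1/2$, the polygons $\gamma_j$ satisfy the same bound. Apply Theorem 4.7, with parameter $\varepsilon/2$, to all the $\rho_i$ and $\gamma_j$. Then (4) reads $1=0$. Hence $n<4K_0M\ell/\varepsilon^2$, which proves (a).

(b) By symmetry, (M2) remains valid when the influences are permuted. Averaging these inequalities, we may take every influence to be $C/N$. If $C/N\le1/2$, apply (a) with $\varepsilon=1/2$.

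Otherwise, take $c=\lceil C/N\rceil$, so that $cN\le3C$. Take $h=\max\{1,\lceil2\eta/(cN)\rceil\}$, so that
$$8\eta\le\ell\le12C+8\eta.$$
Suppose that $n\ge16K_0M\ell$, where $M=128c^2N^2$. Apply Theorem 4.7, with parameter $1/4$, to the $\gamma_j$ of Lemma S5. Include the vertices of the $\rho_i$ in $V$.

By symmetry, all the $\rho_i$ are the same polygon. Thus (4) reads $1=N\phi(\rho_1)$. This is impossible, because $N\ge2$ and $\phi(\rho_1)$ is an integer. Hence $n<16K_0M\ell$, which proves (b).

For real inputs with $\eta=0$, keep the same choices of $N$ and $c$, but take $h=1/(2cN)$, so that $\ell=2$. Define $X_s$ for real $s$ by linear interpolation along the edges of the conveyor. These sequences are admissible inputs, and $d(X_s,X_{s'})\le|s-s'|$.

The grid in Lemma S5 is unchanged, and now $\Delta=(X_0,X_h,\dots,X_4)$. Replace the polygons joining $\Delta$ to $X$ by the four polygons
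$$X_j,\ X_{j+1},\ X_{j+1-h},\ \dots,\ X_{j+h},\ X_j,\qquad j=0,1,2,3.$$
Each has perimeter at most $2\le3\ell/2$, and their values sum to $\phi(X)-\phi(\Delta)$. Both arguments above now apply with $\ell=2$ and $M=O(C^2)$, giving the improved bounds. ∎

**Proof of Proposition 4.3.** Given the inputs, let
$$r=\min_{T\in\mathcal S_n}\frac1N\sum_id(S_i,T),$$
and let $T$ be the lexicographically first minimizer. Output $\theta T$, where $\theta=(1-\lambda r/n)_+$ scales every entry. This rule is symmetric, and returns $S$ when all inputs equal $S$.

Consider a second tuple, with values $r',T',\theta'$. Put $\bar d=\frac1N\sum_id(S_i,S'_i)$, and assume without loss of generality that $r\ge r'$. The triangle inequality gives $r-r'\le\bar d$ and $d(T,T')\le2r+\bar d$. Therefore
$$\begin{aligned}
d(\theta T,\theta'T')&\le\theta\,d(T,T')+|\theta-\theta'|\,n\\
&\le2\theta r+(\lambda+1)\bar d\\
[\theta r\le n/(4\lambda)]\quad&\le\frac n{2\lambda}+(\lambda+1)\bar d.
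\end{aligned}$$
This is (M2) with the stated parameters. ∎

**Proof of Corollary 4.4.** (a) Suppose that $\max_ic_i<1$, and put $\varepsilon=\min\{1/2,1-\max_ic_i\}$. Since $C\le N$, Theorem 4.2(a) gives $\varepsilon\le\sqrt{KN^3/n}$. The claim follows from $1-\max_ic_i\le2\varepsilon$.

(b) Apply Theorem 4.2(a) with $C=1$, $\varepsilon=t$ and $\eta=\max_Sd(F(S,S),S)$.

(c) The lower bound follows from Theorem 4.2(b). For the upper bound, take $N=2$ and $\lambda=\sqrt n$ in Proposition 4.3. Distinct input pairs satisfy $d(S_1,S'_1)+d(S_2,S'_2)\ge1$. The additive error can therefore be absorbed into the influences, giving an exact merge with $c_1=c_2=\sqrt n+1/2$. ∎

### A.3 Interpolation

We use a standard padding construction to place a hypercube inside the set of sentences.

**Lemma S6 (Hypercube of sentences).** For $v\in\{0,1\}^\ell$ and $q=2\ell+1$, let
$$P(v)=a^{q+v_1}b^q\,a^{q+v_2}b^q\cdots a^{q+v_\ell}b^q.$$
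Then $d_{\rm Lev}(P(v),P(v'))$ equals the Hamming distance between $v$ and $v'$.

*Proof.* Flipping a bit is one insertion or deletion, which gives the upper bound. An optimal alignment therefore has cost at most $\ell$, and aligned letters have positions differing by at most $\ell$.

In either sentence, the $i$-th run of $a$'s occupies positions in $(2q(i-1),\,2q(i-1)+q+\ell]$. These ranges are more than $\ell$ apart, so two aligned $a$'s belong to runs with the same index. Each $i$ with $v_i\ne v'_i$ thus leaves an $a$ that is not aligned with an $a$. Each such letter requires its own edit. ∎

**Proof of Theorem 4.5.** (a) Take a minimum spanning tree $T$ of the distinct inputs under $d_{\rm Lev}$, and regard its edges as intervals. Every edge on the tree path from $P_j$ to $P_k$ has length at most $d_{\rm Lev}(P_j,P_k)$. The inclusion $g$ of the inputs into $T$ is therefore $(N-1)$-Lipschitz.

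Extend $g$ to the countable set $\mathcal S$ one sentence at a time. For a new sentence $P$, consider the closed balls of radius $(N-1)d_{\rm Lev}(P,P')$ about the finitely many values $g(P')$ already defined. They intersect pairwise, by the triangle inequality. Pairwise intersecting subtrees of a tree have a common point, which we take as $g(P)$.

Finally, map $T$ to $\mathcal X$ by sending $P_j$ to $Y_j$ and interpolating along an optimal alignment on each edge. This map is 1-Lipschitz. Its composition with $g$ is the required interpolant.

(b) Set $\ell=2N$. For $0\le u,w\le\ell$, let $v(u,w)\in\{0,1\}^\ell$ be the indicator of $\{k:u<k\le w\}$. Neighboring points of this grid differ in at most one bit. For $0\le s\le\ell$, put
$$v_s=v(0,s),\qquad v_{\ell+s}=v(s,\ell).$$
These vectors form two sides of the grid, and the other two sides are constantly zero.

Along the cycle $v_0,\dots,v_{2\ell}$, any $\ell$ consecutive steps flip distinct bits. By Lemma S6, $d_{\rm Lev}(P(v_s),P(v_{s'}))$ is the cyclic distance between $s$ and $s'$ modulo $2\ell$. This is at least $d(X_s,X_{s'})$. Hence
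$$P_j=P(v_{4j}),\qquad Y_j=X_{4j},\qquad j=0,\dots,N-1,$$
is a 1-Lipschitz data set with the stated lengths.

Suppose that $f$ fits it within $\eta$ and has $G\le(1-\varepsilon)N-1-\eta/2$. Write $f_s=f(P(v_s))$, and consider two families of polygons:

- the $\ell^2$ cells of the grid $f(P(v(u,w)))$, each of perimeter at most $4G$;
- the $N$ polygons $X_{4j},\dots,X_{4j+4},f_{4j+4},\dots,f_{4j},X_{4j}$, each of perimeter at most $4+4G+2\eta$.

All these perimeters are at most $4(1-\varepsilon)N=2(1-\varepsilon)\ell$. For an antisymmetric $\phi$, the suitably oriented cells sum to $\phi(f_0,\dots,f_{2\ell})$. The second family sums to $\phi(X)-\phi(f_0,\dots,f_{2\ell})$. Together they sum to $\phi(X)$.

There are at most $5N^2$ polygons. If $n\ge10K_0N^3/\varepsilon^2$, Theorem 4.7 gives a $\phi$ that vanishes on all of them and has $\phi(X)=1$. This is a contradiction.

(c) The map $P_j\mapsto e^{2\pi\mathrm ij/N}$ is $\pi/(2N)$-Lipschitz. A real-valued Lipschitz function on a subset of a metric space extends with the same constant (McShane, 1934). Extend the real and imaginary parts, and project onto the closed unit disc. This gives a map $\xi$ on $\mathcal S$ with Lipschitz constant at most $\sqrt2\pi/(2N)$.

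For $\theta=2\pi(j+t)/N$ with $t\in[0,1]$, let $\nu_\theta$ put mass $1-t$ on $Y_j$ and mass $t$ on $Y_{j+1}$, with indices modulo $N$. Consecutive targets are at distance at most $4$, so
$$d_{\rm W}(\nu_\theta,\nu_{\theta'})\le\frac{2N}\pi|\theta-\theta'|,$$
where $|\theta-\theta'|\le\pi$ is the angular distance.

If $\xi(P)=re^{\mathrm i\theta}$, let $\mu_P$ sample from $\nu_\theta$ with probability $r$, and return $Y_0$ otherwise. Then $\mu_{P_j}$ is concentrated at $Y_j$.

Let $\xi(P')=r'e^{\mathrm i\theta'}$, and assume $r\le r'$. We have
$$|\xi(P)-\xi(P')|\ge\max\Big\{r'-r,\ \frac2\pi\,r|\theta-\theta'|\Big\}.$$
Every target is within $2N$ of $Y_0$. Consequently,
$$\begin{aligned}
d_{\rm W}(\mu_P,\mu_{P'})&\le\frac{2N}\pi\,r|\theta-\theta'|+2N(r'-r)\\
&\le3N\,|\xi(P)-\xi(P')|\\
&\le\frac{3\pi}{\sqrt2}\,d_{\rm Lev}(P,P')\le7\,d_{\rm Lev}(P,P').
\end{aligned}$$
This proves (c). ∎
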